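# A Short Proof of the Oracle Inequality for Risk Envelope Estimation of a Linear Functional

Claude

*Autonomous unpublished manuscript*

**Abstract**—Golubev's oracle inequality for a data-driven projection estimate of a linear functional is derived from a pathwise comparison, one first-moment tail bound, and Kolmogorov's inequality. The estimate and its penalty are unchanged. The argument also improves the leading factor from $1+C\sqrt\alpha/\gamma$ to $1+3\sqrt\alpha$.

## 1. INTRODUCTION

When an estimate is selected from a family by looking at the data, its risk depends on a random index. An oracle inequality compares this risk with the best value of a deterministic bound over the family. This paper concerns such an inequality for the functional $S(\theta)=\sum_{i\ge1}\theta_i$ in the model

$$X_i=\theta_i+\sigma\xi_i,\qquad i=1,2,\dots,$$

where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and $\sigma>0$ is known.

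The classical way to select an estimate of a linear functional is Lepski's method of pairwise comparisons [2]. Laurent, Ludeña, and Prieur [3] proved a nonasymptotic oracle inequality for a rule of that type, with an unspecified leading constant. Golubev [1] obtained a different rule by minimizing a *risk envelope*, and proved an inequality whose leading constant can be brought arbitrarily close to one. The envelope method was carried over to inverse problems in [4], and its author returned to linear functionals in [5] (whose full text I have not consulted). The proof in [1] is the only earlier proof of that inequality known to me.

That proof uses five lemmas. After constructing the envelope, it has to control the fluctuations of the selection criterion at the selected index. This requires an inequality for sums stopped at an arbitrary random index, and then a separate bound for a moment of the selected bandwidth.

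The proof below needs none of these three steps. It cuts the range of indices at two *deterministic* points: the oracle index $m$, and the last index $N$ at which the noise level is at most $\sqrt\alpha$ times the oracle bound.

- Up to $m$, the selection rule itself keeps the estimate close to the oracle estimate.
- From $m$ to $N$, the noise is uniformly small by Kolmogorov's inequality.
- An index beyond $N$ can be selected only after a large deviation of the noise.

The first of these observations is the familiar opening step in the analysis of Lepski's method [2]. The large deviations are handled by the exponential moment computation and the summation over a geometric grid that appear in [1, Lemmas 1, 2, and 5]; what is needed of them is proved in Section 3. The contribution here is that these tools, together with the cut at $N$, already give the whole theorem.

## 2. ESTIMATION OF A LINEAR FUNCTIONAL

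### 2.1. The Estimate

Let $\alpha\in(0,1]$, $\gamma\ge0$, and $w_k=(1+\alpha)^k$ for $k\ge0$. Integers $0=n_{-1}\le n_0\le n_1\le\cdots$ tending to infinity divide the observations into blocks, which may be empty. Put

$$Y_j=\sum_{n_{j-1}<i\le n_j}X_i,\qquad S_j=\sum_{n_{j-1}<i\le n_j}\theta_i,\qquad \widehat S^k=\sum_{j=0}^kY_j .$$

The penalty and the selection criterion of [1] are

$$p_k=\sigma\sqrt{(1+\gamma)w_k\log w_k}+5\sigma\sqrt{w_k/\alpha},\qquad F(k)=p_k-\sum_{j=0}^k|Y_j| .$$

The estimate is $\widehat S=\widehat S^K$, where $K$ is the smallest minimizer of $F$. The oracle bound is

$$R=\min_{k\ge0}\,(b_k+p_k),\qquad b_k=\sum_{j>k}|S_j| .$$

We assume that the series $S(\theta)$ converges and that $R<\infty$, since otherwise there is nothing to prove. The letter $C$ denotes absolute constants.

Theorem 1 of [1] asserts that, uniformly in $\theta$,

$$\mathbf E_\theta|\widehat S-S(\theta)|\le\Bigl(1+\frac{C\sqrt\alpha}{\gamma}\Bigr)R+C\sigma. \tag{1}$$

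Its range of parameters is $\alpha,\gamma\in(0,1]$; see [1, Lemmas 1, 4, and 5].

### 2.2. The Blocks

The only property of the blocks that we use is

$$n_k\le\rho w_k\quad\text{for all }k\ge 0,\qquad\text{where }\rho=\min\{1+\gamma,\,2\}. \tag{2}$$

This formulation takes care of rounding and of the two indexings, differing by one step, that occur in [1].

**(a)** The projection estimates in [1, (7)] and the variances in [1, Section 3] correspond to $n_k=\lfloor w_k\rfloor$. Then (2) holds for every $\gamma\ge0$.

**(b)** The block sums displayed in [1, Sections 2.1 and 2.3] correspond to $n_k=\lceil w_{k+1}\rceil-1$. Then (2) holds for every $\gamma\ge\alpha$. For $\gamma<\alpha$, inequality (1) is false with this indexing (see Remark 2).

Thus (2) excludes no valid case under either reading. Also, the sum in [1, (12)] has to start with $Y_0$, as it does above. Otherwise $\theta_1$ would enter neither the estimate nor $R$.

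### 2.3. The Oracle Inequality

**Theorem 1.** *Let $\alpha\in(0,1]$ and $\gamma\ge0$, and let (2) hold. Then $K$ exists almost surely and, uniformly in $\theta$,*

$$\mathbf E_\theta|\widehat S-S(\theta)|\le(1+3\sqrt\alpha)\,R+C\sigma. \tag{3}$$

Since $3\le3/\gamma$ for $\gamma\in(0,1]$, this contains (1). It also shows that the bound does not deteriorate as $\gamma\to0$: with blocks (a), one may take $\gamma=0$. Remark 1 extends (1) to all $\gamma>1$.

## 3. AN AUXILIARY RESULT

By rescaling, we take $\sigma=1$ from now on. The variables $Z_j=Y_j-S_j$ are independent and $\mathcal N(0,d_j)$, where $d_j=n_j-n_{j-1}$. Put

$$W_k=\sum_{j=0}^kZ_j,\qquad A_k=\sum_{j=0}^k|Z_j|,\qquad u_k=\sqrt{w_k/\alpha},\qquad t_k=\sqrt{\rho w_k\log w_k}+4u_k .$$

Note that $|W_k|\le A_k$ and $t_k\le p_k-u_k$.

**Lemma 1.** *The variable $\Delta=\sum_{k\ge0}A_k\mathbf 1\{A_k>t_k\}$ satisfies $\mathbf E\Delta\le C$.*

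**Proof.** Every index $i$ in block $j$ is at most $\rho w_j$, so

$$\sum_{j\le k}\frac{d_j}{\sqrt{\rho w_j}}\le\sum_{i\le n_k}\frac1{\sqrt i}\le2\sqrt{\rho w_k}.$$

Summing a geometric progression gives

$$\sum_{j\le k}\sqrt{\rho w_j}\le\frac{1+\alpha+\sqrt{1+\alpha}}{\alpha}\sqrt{\rho w_k}\le\frac7{2\alpha}\sqrt{\rho w_k}.$$

Hence $\sum_{j\le k}\sqrt{d_j}\le\sqrt{14}\,u_k$ by the Cauchy–Schwarz inequality.

Let $\Phi$ be the standard normal distribution function. For $s\ge0$ we have $2\Phi(s)\le1+s\sqrt{2/\pi}$, and therefore

$$\mathbf Ee^{s|\xi_1|}=2\Phi(s)e^{s^2/2}\le\exp\bigl(s\sqrt{2/\pi}+s^2/2\bigr).$$

Multiplying over the blocks and using $28/\pi<9$, we get

$$\mathbf Ee^{\lambda A_k}\le\exp\bigl(3\lambda u_k+\lambda^2\rho w_k/2\bigr),\qquad\lambda\ge0. \tag{4}$$

Take $\lambda=(t_k-3u_k)/(\rho w_k)$. Then $\lambda t_k\ge4/(\rho\alpha)>1$, so $xe^{-\lambda x}$ decreases for $x\ge t_k$. Consequently,

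$$
\begin{aligned}
\mathbf EA_k\mathbf 1\{A_k>t_k\}&\le t_ke^{-\lambda t_k}\,\mathbf Ee^{\lambda A_k}
\le t_k\exp\Bigl\{-\frac12\Bigl(\sqrt{\log w_k}+\frac1{\sqrt{\rho\alpha}}\Bigr)^2\Bigr\}\\
&\le\alpha^{-1/2}e^{-1/(4\alpha)}\,\bigl(\sqrt{2k}+4\bigr)e^{-\sqrt k/2}.
\end{aligned}
$$

In the last step we expanded the square and used $\rho\le2$ and $k\alpha/2\le\log w_k\le k$. The factor $\alpha^{-1/2}e^{-1/(4\alpha)}$ is at most $1$, and the remaining factor is summable in $k$. △

## 4. PROOF OF THE THEOREM

Choose $m$ with $R=b_m+p_m$, and let $N$ be the largest index with $u_N\le R$. Since $u_m\le p_m\le R$, we have $N\ge m$. Put $M=\max_{k\le N}|W_k|$ and write $S=S(\theta)$.

We claim that every $k$ with $F(k)\le F(m)$ satisfies

$$|\widehat S^k-S|\le R+M+\Delta. \tag{5}$$

We use the bound $|\widehat S^k-S|\le b_k+|W_k|$, which holds for all $k$, and consider three cases.

*Case $k\le m$.* The condition $F(k)\le F(m)$ says that $\sum_{k<j\le m}|Y_j|\le p_m-p_k$. Hence

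$$|\widehat S^k-S|\le p_m+|\widehat S^m-S|\le p_m+b_m+|W_m|\le R+M .$$

*Case $m<k\le N$.* Here $b_k\le R$ and $|W_k|\le M$.

*Case $k>N$.* Again $b_k\le R$. The condition $F(k)\le F(m)$ now gives

$$p_k\le p_m+\sum_{m<j\le k}|Y_j|\le R+A_k<u_k+A_k .$$

Thus $A_k>t_k$, and so $|W_k|\le A_k\le\Delta$. This proves (5).

In the last case $t_k<\Delta$. Since $t_k\to\infty$ and $\Delta<\infty$ almost surely, only finitely many $k$ satisfy $F(k)\le F(m)$. Therefore $K$ exists, and (5) holds for $k=K$.

It remains to take expectations. Kolmogorov's inequality for partial sums of independent centered variables [6, Theorem 22.4] states that $\mathbf P\{M\ge x\}\le\mathbf EW_N^2/x^2$. Since $\mathbf EW_N^2=n_N\le 2w_N$,

$$\mathbf EM\le\int_0^\infty\min\{1,n_N/x^2\}\,dx=2\sqrt{n_N}\le2\sqrt{2\alpha}\,u_N\le3\sqrt\alpha\,R .$$

Together with (5) and Lemma 1, this gives (3). △

## 5. REMARKS ON THE PARAMETERS

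Neither remark is used in the proof above.

**Remark 1 (large $\gamma$).** *Under (2), inequality (1) holds for every $\gamma>0$.*

For $\gamma\le7$ this follows from (3). For $\gamma\ge7$ we show that the leading factor can be taken to be $1$.

In this range $p_k\ge2t_k-3u_k$. The variables $3u_k\pm W_k$ also satisfy (4), so the last step of the proof of Lemma 1 applies to them. It gives $3u_k\pm W_k\le t_k+\Delta^\pm$ for all $k$, with $\Delta^\pm\ge0$ and $\mathbf E\Delta^\pm\le C$. As $A_k\le t_k+\Delta$, we obtain

$$A_k+|W_k|-p_k\le\Delta+\Delta^++\Delta^-\quad\text{for all }k.$$

Next, $p_K-A_K-\sum_{j\le K}|S_j|\le F(K)\le F(m)$. Adding $\sum_{j\ge0}|S_j|$ to both ends and rearranging, we find

$$|\widehat S-S|\le b_K+|W_K|\le R+\bigl(A_K+|W_K|-p_K\bigr)+\sum_{j\le m}\bigl(|S_j|-|Y_j|\bigr).$$

The last sum has nonpositive mean by Jensen's inequality, as in [1, (26)]. Hence $\mathbf E_\theta|\widehat S-S|\le R+C$. △

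**Remark 2 (the shifted blocks).** *With blocks (b) and $0\le\gamma<\alpha\le1$, the risk at $\theta=0$ is infinite, although $R=5/\sqrt\alpha$.*

Here $F(k)=p_k-A_k$. Since $n_k\le2w_k$, inequality (4) holds with $2$ in place of $\rho$, and it gives $\sum_k\mathbf P\{A_k>p_k/2\}<\infty$. So $F(k)\to\infty$ and $K$ exists almost surely.

The index $K$ depends only on the moduli $|Z_j|$, and given these the signs are independent and symmetric. Hence $\mathbf E|W_K|\ge\mathbf EV$, where $V=\max_{j\le K}|Z_j|$.

Fix $k$ and suppose that $W_k\ge p_k+\sqrt{w_k}$. If $K\le k$, then $(k+1)V\ge A_K\ge-F(K)\ge-F(k)\ge\sqrt{w_k}$. If $K>k$, then $F(K)\le F(K-1)$ gives $V\ge p_K-p_{K-1}\ge5(\sqrt{1+\alpha}-1)u_k\ge\sqrt{\alpha w_k}$.

Since $W_k$ is centered Gaussian with variance $n_k\sim(1+\alpha)w_k$, it follows that

$$\mathbf E_0|\widehat S|\ge\frac{\sqrt{\alpha w_k}}{k+1}\,\mathbf P\bigl\{W_k\ge p_k+\sqrt{w_k}\bigr\}=w_k^{\frac{\alpha-\gamma}{2(1+\alpha)}+o(1)}.$$

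The right-hand side tends to infinity with $k$. △
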